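# Worst-Case Strength of Extended Cover Inequalities for Conic Quadratic Knapsack Constraints with Generalized Upper Bounds

Claude

*Autonomous unpublished manuscript*

We determine how much of the integrality gap of a conic quadratic knapsack constraint with $k$ generalized upper bound (GUB) constraints can be closed by extended GUB cover inequalities, and more generally by inequalities with integer coefficients of absolute value at most $q$. Suppose that all of these, and all polymatroid inequalities, are added at every node of a tree that branches on variables or within GUB-sets and has at most $e^s$ leaves, $s\ge1$. For fixed $q$ and $k/s\to\infty$, the worst-case gap of the best such tree is $(1+o(1))\ln(k/s)/H_q$, where $H_q$ is the $q$th harmonic number. The lower bound requires large variances, and we quantify this dependence at the root node. We also find the exact worst-case value of using GUB information in cuts. It is a factor $3$ for extended cover inequalities and a factor $7/3$ for arbitrary valid inequalities. Finally, two known bounds for extending covers, neither of which dominates the other, lead to closures with worst-case gaps $k$ and $\Theta(\log k)$.

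*Key words:* integer programming; conic quadratic constraints; cover inequalities; branch-and-cut; worst-case analysis

## 1. Introduction

We study the strength of cutting planes for the set

$$X:=\{x\in\{0,1\}^N:\ f(x)\le b,\ \ x(Q_\ell)\le1,\ \ell=1,\dots,k\},\qquad f(x):=\sum_{i\in N}a_ix_i+\omega\sqrt{\sum_{i\in N}d_ix_i^2}.$$

Here $a,d\in\mathbb R^N_+$, $\omega,b>0$, the *GUB-sets* $Q_1,\dots,Q_k$ partition $N$, and $v(S):=\sum_{i\in S}v_i$. The set models a probabilistic knapsack constraint whose coefficients are independent normal variables with means $a_i$ and variances $d_i$.

We identify a set $S\subseteq N$ with its incidence vector $\chi_S$. It is a *cover* if $f(S)>b$, and *admissible* if it has at most one element in each GUB-set. We assume that no singleton is a cover, as such variables can be deleted. The *continuous relaxation* replaces $\{0,1\}$ by $[0,1]$. For a nonzero objective $c\in\mathbb R^N_+$, let $z^*:=\max_{x\in X}cx$. The *gap* of a relaxation $P$ is $\max_{x\in P}cx/z^*$. A *worst-case gap* is a supremum over instances and objectives. We write $H_q:=1+1/2+\dots+1/q$.

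Atamtürk et al. (2013), building on Wolsey (1990) and Atamtürk and Narayanan (2009), call $C\subseteq N$ an *$n$-cover* if all its admissible subsets of size at least $n$ are covers. They give algorithms for separating and extending the resulting inequalities $x(C)\le n-1$. In their experiments both extension and GUB information pay off, but sizable root gaps remain even with exact extension. They suggest lifting coefficients other than zero and one as a next step. We ask how much can be gained from better separation, better extension, larger coefficients, and GUB information.

Without GUB constraints, Goyal and Ravi (2010) show that the continuous relaxation can have gap $\Omega(\sqrt{|N|})$, and Kim and Lee (2024) obtain a factor $2$ from a nonconvex relaxation. The polymatroid inequalities of Atamtürk and Narayanan (2008) describe the convex hull of the epigraph of $f$ over binary vectors. Qian et al. (2026) lift them to describe this hull under GUB constraints. We know of no earlier worst-case analysis of $n$-cover inequalities, alone or with these inequalities.

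For linear knapsacks, exponential lower bounds on tree size are given by Chvátal (1980) and, in the presence of lifted cover inequalities, by Gu et al. (1999) and Hunsaker and Tovey (2005). There the root gap is at most $2$, and the difficulty lies in proving optimality. For minimum knapsack problems, Faenza et al. (2018) show that inequalities of bounded pitch leave an unbounded gap.

Several of our tools are standard. Comparing classes of inequalities by worst-case ratios follows Goemans (1995). Harmonic sums over level sets are familiar from set covering (Chvátal 1979). We bound a gap by decomposing a fractional point, as in Carr and Vempala (2002), and the inequalities of §4.2 are dual feasible functions in the sense of bin packing (Fekete and Schepers 2001).

Our contribution consists of the following results, all for a single conic constraint.

1. With all valid inequalities having integer coefficients of absolute value at most $q$, the worst-case root gap is $\ln k/H_q+O(1)$, uniformly in $k$ and $q$. The case $q=1$ is that of $n$-covers. Over instances with $\omega\sqrt{d_i}\le\tau a_i$ for all $i$, where $\tau\ge1$ and $k$ is arbitrary, it is $2\ln\tau/H_q+O(1)$.
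2. For fixed $q$, branching on variables or within GUB-sets with at most $e^s$ leaves, $s\ge1$, replaces $\ln k$ by $(1+o(1))\ln(k/s)$ as $k/s\to\infty$. This holds even if locally valid cuts and the inequalities of Qian et al. (2026) are added at every node. Any constant gap therefore requires $2^{\Omega(k)}$ nodes in the worst case.
3. GUB information improves the bound from extended covers by a factor of at most $3$, and the bound from all valid inequalities by a factor of at most $7/3$. Both constants are best possible. The gap $7/3$ is already achieved by at most $|N|+2$ explicit inequalities that ignore the GUB-sets.
4. Over all starting covers and orders, extension with the bound LB1 of Atamtürk et al. (2013) has worst-case gap exactly $k$, whereas their bound LB2 gives $\Theta(\log k)$.

The root node is treated in §2 and branching in §3. In §4 we determine the value of GUB information. In §5 this is applied to the two extension bounds and to bounded variances. Open questions are collected in §6.

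## 2. Cover Inequalities and Bounded Coefficients

We call $\alpha x\le\beta$ a *$q$-inequality* if $\alpha\in\mathbb Z^N$ and $|\alpha_i|\le q$ for all $i$. The right-hand side is unrestricted. Let $P_q$ be the continuous relaxation with all $q$-inequalities valid for $X$ added.

Since $X$ is closed under taking subsets, negative coefficients in a valid inequality can be replaced by zero. Moreover, $x(C)\le n-1$ is valid exactly when $C$ is an $n$-cover. Thus $P_1$ is the best relaxation that any separation and extension algorithm for $n$-covers can produce.

### 2.1. An Upper Bound

**Proposition 1.** *Let $z^*=1$ and $N'\subseteq N$, and let $h$ be a positive integer such that no member of $X$ has more than $h$ elements in $N'$. If $x\ge0$ satisfies all $q$-inequalities valid for $X$, then*

$$\sum_{i\in N'}c_ix_i\le1+\frac{\ln h}{H_q}.$$

*If in addition $c_i<1/m$ for all $i\in N'$, where $1\le m\le h$, then the sum is at most $2+\ln(h/m)/H_q$.*

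**Proof.** For every $t>0$, the $q$-inequality

$$\sum_{i\in N'}\min\{q,\lfloor tc_i\rfloor\}\,x_i\le\min\{qh,\lfloor t\rfloor\}\tag{1}$$

is valid for $X$. For $\gamma>0$ we have

$$\int_0^\infty\min\{q,\lfloor t\gamma\rfloor\}\,\frac{dt}{t^2}=\sum_{r=1}^q\int_{r/\gamma}^\infty\frac{dt}{t^2}=\gamma H_q .$$

Integrating (1) against $dt/t^2$ therefore gives $H_q\sum_{i\in N'}c_ix_i\le H_{qh}\le H_q+\ln h$.

Under the additional assumption, the left side of (1) vanishes for $t\le m$, so we integrate over $t\ge m$ only. The right side then contributes at most $1+\ln(qh/m)\le2H_q+\ln(h/m)$. □

### 2.2. A Matching Example

The next proposition implies $P_1/H_q\subseteq P_q$. On every instance, then, coefficients up to $q$ improve on extended covers by a factor of at most $H_q$.

**Proposition 2.** *Let $Z$ be a nonempty family of subsets of $N$ that is closed under taking subsets. Let $x\ge0$ satisfy $x(C)\le\max_{S\in Z}|S\cap C|$ for all $C\subseteq N$. Then $x/H_q$ satisfies every $q$-inequality valid for $Z$.*

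**Proof.** Let $\alpha x\le\beta$ be such an inequality, and let $C_r:=\{i:\alpha_i\ge r\}$ for $r=1,\dots,q$. For $S\in Z$ we have $S\cap C_r\in Z$, so $r|S\cap C_r|\le\beta$. Hence $\alpha x\le\sum_rx(C_r)\le H_q\beta$. □

**Example 1.** Let $Q_\ell=\{(\ell,j):j=1,\dots,k\}$ for $\ell=1,\dots,k$. Put $a=0$, $\omega=b=1$, and

$$c_{\ell j}=d_{\ell j}=1/j .$$

An admissible set $S$ is feasible exactly when $d(S)\le1$, so $z^*=1$.

For later use at the nodes of a tree, we allow a reduced capacity $\kappa$.

**Proposition 3.** *In Example 1, let $0<\kappa\le1$, let $u\ge1/\kappa$ be an integer, and let $G\subseteq\{(\ell,j):j>u\}$. Let $Z$ consist of the admissible sets $S\subseteq G$ with $d(S)\le\kappa$. Then $\frac{\kappa}{kH_q}\chi_G$ satisfies every $q$-inequality valid for $Z$.*

**Proof.** Let $C\subseteq G$ and $\rho:=\max_{S\in Z}|S\cap C|$. By Proposition 2, it suffices to show $\kappa|C|/k\le\rho$. This is clear if $C$ meets at most $\rho$ GUB-sets.

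Otherwise, take the largest second index of $C$ in each GUB-set that it meets. Sort these indices as $j_1\ge j_2\ge\cdots$, and put $p:=j_{\rho+1}>u$. By the definition of $\rho$, we have $\sum_{t\le\rho+1}1/j_t>\kappa$. Therefore

$$0\le\sum_{t\le\rho+1}(j_t-p)\le k\sum_{t\le\rho+1}\Big(1-\frac p{j_t}\Big)\le k(\rho+1-\kappa p).$$

It follows that

$$|C|\le\sum_t(j_t-u)\le k(p-u)+k(\rho+1-\kappa p).$$

The last term is nonnegative and $\kappa\le1$, so

$$\kappa|C|/k\le\kappa(p-u)+\rho+1-\kappa p=\rho+1-\kappa u\le\rho.\qquad\square$$

**Proposition 4.** *Over instances with $k$ GUB-sets, the worst-case gap of $P_q$ is at least $(H_k-1)/H_q$ and at most $1+\ln k/H_q$.*

**Proof.** The upper bound is Proposition 1 with $N'=N$ and $h=k$.

In Example 1, let $\hat x_{\ell j}=1/(kH_q)$ for $j\ge2$, and $\hat x_{\ell1}=0$. By Proposition 3 with $\kappa=u=1$, this point satisfies all valid $q$-inequalities, including the GUB constraints. Also $f(\hat x)^2\le(H_k-1)/k\le1$. Thus $\hat x\in P_q$, and $c\hat x=(H_k-1)/H_q$. □

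## 3. Cover Inequalities in Branch-and-Cut

The fastest algorithms of Atamtürk et al. (2013) add cuts throughout the tree. We therefore extend the analysis beyond the root.

The *options* of a GUB-set are its elements and the empty choice. A *box* $B$ specifies a nonempty set of allowed options for each GUB-set, and consists of the admissible sets that use only allowed options. A *tree* starts from the box of all admissible sets, and each branching divides the allowed options of one GUB-set into two parts. Branching on a variable is a special case.

To a box $B$ we assign the relaxation $R_q(B)$ of all points $x$ with the following two properties:

- **(a)** $x=\mathbb E\,Y$ for some random $Y\in B$ with $\mathbb E f(Y)\le b$.
- **(b)** $x$ satisfies every $q$-inequality valid for $X\cap B$.

Condition (a) says that $(x,b)$ lies in the convex hull of the epigraph of $f$ over $B$. It implies the continuous relaxation, the polymatroid inequalities, and the lifted inequalities of Qian et al. (2026). Condition (b) includes locally valid cuts, and makes $R_q(B)$ empty if $X\cap B$ is empty. The *gap of a tree* is the largest gap of $R_q(B)$ over its leaves.

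In this section, $1\le s\le k$ and $L:=\ln(k/s)$.

### 3.1. Lower Bound

The lower bound uses only that the leaves cover $X$. It therefore also allows fixings that discard no feasible point.

**Proposition 5.** *In Example 1, suppose that $X$ is covered by at most $e^s$ boxes. Then one of these boxes $B$ has*

$$\max_{x\in R_q(B)}cx\ \ge\ \frac{L-8}{H_q}.$$

**Proof.** A box containing an optimal solution has value at least $1$, so we may assume $L>9$. Put

$$u:=\lceil4s\rceil,\qquad J:=\lfloor k/16\rfloor,\qquad\Lambda:=\sum_{u<j\le J}\frac1j .$$

Then $\Lambda\ge\ln\frac{J+1}{u+1}\ge L-\ln96>4$ and $\Lambda\le\ln(k/u)$.

*Choice of the box.* Let each GUB-set $Q_\ell$ independently choose $(\ell,j)$ with probability $p_{\ell j}:=u/(2kj)$ for $u<j\le J$, and make the empty choice otherwise. The probability of a nonempty choice is

$$\pi:=\frac{u\Lambda}{2k}\le\frac\Lambda2e^{-\Lambda}\le e^{-\Lambda/2}.$$

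The chosen set $S$ has $\mathbb E\,d(S)\le\frac u2\sum_{j>u}j^{-2}\le\frac12$. By Markov's inequality it lies in $X$ with probability at least $1/2$. Hence one of the boxes, $B$, has probability at least $e^{-s}/2\ge e^{-u/2}$. If $\pi_\ell>0$ is the probability that $Q_\ell$ chooses an option allowed by $B$, then

$$\sum_{\ell=1}^k\ln(1/\pi_\ell)\le u/2.\tag{2}$$

*Capacity lost in the box.* Call $Q_\ell$ *forced* if $B$ does not allow its empty choice. A forced GUB-set has $\pi_\ell\le\pi$, so $\ln(1/\pi_\ell)\ge\Lambda/2$. By (2), at most $u/\Lambda$ GUB-sets are forced. Each of them has an allowed element with $j>u$, because $\pi_\ell>0$. Let $F$ contain one such element from each. Then

$$d(F)\le1/\Lambda\le1/4.$$

*Variables lost in the box.* Let $G$ consist of the allowed elements $(\ell,j)$ with $u<j\le J$ in GUB-sets that are not forced. Call the other elements with $u<j\le J$ *lost*.

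The lost elements of $Q_\ell$ have total probability $1-\pi_\ell$ if $Q_\ell$ is not forced, and $\pi\le1\le\Lambda/2$ if it is. In both cases this is at most $\ln(1/\pi_\ell)$. By (2), the sum of $1/(kj)=2p_{\ell j}/u$ over all lost elements is at most $1$. Consequently

$$\sum_{(\ell,j)\in G}\frac1{kj}\ge\Lambda-1.\tag{3}$$

*The fractional point.* Put $\kappa:=1-1/\Lambda$ and

$$x:=\chi_F+\frac{\kappa}{kH_q}\chi_G .$$

Note that $\kappa u\ge1$. For every admissible $S\subseteq G$ with $d(S)\le\kappa$, we have $F\cup S\in X\cap B$. If a $q$-inequality with coefficients $\alpha$ and right-hand side $\beta$ is valid for $X\cap B$, then $\alpha(S)\le\beta-\alpha(F)$ for all these $S$. Proposition 3 gives $\alpha x\le\beta$, which proves (b).

For (a), let $G_j$ consist of the elements of $G$ with second index $j$. Let $Y=F\cup G_j$ with probability $\kappa/(kH_q)\le1/k$ for each $u<j\le J$, and let $Y=F$ otherwise. Then $Y\in B$ and $\mathbb E\,Y=x$. Moreover,

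$$\mathbb Ef(Y)\le\sqrt{d(F)}+\sum_{j\le J}\frac1k\sqrt{\frac kj}\le\frac12+2\sqrt{\frac Jk}\le1 .$$

Thus $x\in R_q(B)$. By (3),

$$cx\ge\frac{\kappa(\Lambda-1)}{H_q}\ge\frac{\Lambda-2}{H_q}\ge\frac{L-8}{H_q}.\qquad\square$$

In particular, a tree with $T$ leaves and gap at most $g$ on Example 1 must have

$$\max\{1,\ln T\}\ge k\,e^{-8-gH_q}.$$

For fixed $q$ and $g$, this means $T=2^{\Omega(k)}$ on an instance with $k^2$ variables.

### 3.2. Upper Bound

**Proposition 6.** *For every instance with $k$ GUB-sets and every objective, there is a tree with at most $e^s$ leaves and gap at most*

$$\frac{L+\ln(L+2)}{H_q}+6 .$$

**Proof.** Scale $c$ so that $z^*=1$, and put $\sigma:=s/(2L+4)$. If $\sigma<2$, then $\ln k=L+\ln s\le L+\ln(4(L+2))$, and the root suffices by Proposition 1. Otherwise let $m:=\lfloor\sigma\rfloor-1\ge\sigma/3$.

Give element $i$ the *level* $\lfloor mc_i\rfloor$, and give the empty choice level zero. The levels in any member of $X$ sum to at most $m$. Branch on $Q_1,\dots,Q_k$ in turn, dividing the options by level. Put all options that would raise the sum of levels above $m$ into one child. This child contains no point of $X$ and is made a leaf. The number of leaves is at most

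$$\sum_{\ell=0}^k\binom{\ell+m}{m}=\binom{k+m+1}{m+1}\le\Big(\frac{2ek}{\sigma}\Big)^\sigma\le e^s .$$

Here we used $m+1\le\sigma\le k$ and $\ln(2ek/\sigma)=L+\ln(4e(L+2))\le2L+4$.

Consider a leaf $B$ with levels $v_1,\dots,v_k$ summing to at most $m$, and a point $x\in R_q(B)$. A GUB-set with $v_\ell\ge1$ contributes at most $(v_\ell+1)/m\le2v_\ell/m$ to $cx$, so these GUB-sets contribute at most $2$ in total. By Proposition 1, the elements of level zero contribute at most $2+\ln(k/m)/H_q$. The claim follows from $\ln(k/m)\le L+\ln(6(L+2))$. □

For fixed $q$ and $k/s\to\infty$, Propositions 5 and 6 show that the worst-case gap of the best tree is $(1+o(1))\ln(k/s)/H_q$.

## 4. The Value of GUB Information

Let $X^0:=\{x\in\{0,1\}^N:f(x)\le b\}$. An inequality *ignores the GUB-sets* if it is valid for $X^0$. We compare such inequalities with those valid for $X$, keeping the GUB constraints themselves in every relaxation. The analysis uses the weights

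$$w_i:=a_i/b+\omega^2d_i/b^2 .$$

**Proposition 7.** *If $S$ is not a cover, then $w(S)\le1$. If $w(S)\le3/4$, then $S$ is not a cover.*

**Proof.** Put $\xi:=a(S)/b$ and $\eta:=\omega\sqrt{d(S)}/b$. Then $f(S)/b=\xi+\eta$ and $w(S)=\xi+\eta^2$. The first claim follows from $\eta^2\le\eta$ for $0\le\eta\le1$, and the second from $\eta\le\eta^2+1/4$. □

**Example 2.** Let $\omega=1$, $b=12$, and $c_i=1$ for all $i$. There are three GUB-sets, whose sizes will be chosen below, and

$$(a_i,d_i)=(0,48)\ \text{ on }Q_1,\qquad(6,0)\ \text{ on }Q_2,\qquad(5,2)\ \text{ on }Q_3 .$$

Three elements of $Q_1$, two elements of $Q_2$, or two elements of $Q_3$ give $f=12$, so none of these sets is a cover. Two elements from different GUB-sets give $6+\sqrt{48}$, $5+\sqrt{50}$, or $11+\sqrt2$, all of which exceed $12$. Hence $N$ is a 2-cover and $z^*=1$.

### 4.1. Extended Cover Inequalities

Let $P_1^0$ be the continuous relaxation of $X$ with all 1-inequalities valid for $X^0$ added.

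**Proposition 8.** *On every instance, $\frac13P_1^0\subseteq P_1\subseteq P_1^0$. The constant $3$ cannot be reduced.*

**Proof.** The second inclusion holds because $X\subseteq X^0$. For the first, let $x\in P_1^0$, let $C\subseteq N$ be nonempty, and put $\rho:=\max_{S\in X}|S\cap C|\ge1$. Call $i\in C$ *light* if $w_i\le3/(4(\rho+1))$.

By Proposition 7, any $\rho+1$ light elements from different GUB-sets would form a member of $X$. The light elements therefore meet at most $\rho$ GUB-sets and contribute at most $\rho$ to $x(C)$.

A member of $X^0$ contains fewer than $4(\rho+1)/3\le2\rho+1$ of the other elements of $C$. These therefore contribute at most $2\rho$. Thus $x(C)\le3\rho$, and $x/3\in P_1$.

For tightness, take Example 2 with $M\ge50$ elements in each GUB-set, and let $x_i=1/(M+1)$. The GUB constraints hold, and $f(x)\le11+\sqrt{50M}/(M+1)\le12$. For nonempty $C$, let $r:=\max_{S\in X^0}|S\cap C|$. We have $|C|\le3$ if $r=1$, $|C|\le2M+2$ if $r=2$, and $|C|\le3M$ if $r\ge3$. In each case $x(C)\le r$, so $x\in P_1^0$. Its value $3M/(M+1)$ tends to $3$, whereas $x(N)\le1$ holds on $P_1$. □

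### 4.2. Arbitrary Valid Inequalities

Consider the following inequalities, of which there are at most $|N|+2$:

$$\sum_{i\in N}w_ix_i\le1,\tag{4}$$

$$\sum_{i:\,w_i>1/2}x_i\le1,\tag{5}$$

$$2\sum_{i:\,w_i\ge\theta}x_i+\sum_{i:\,w_i\ge\theta,\ w_i>3/4-\theta}x_i\le6\qquad\text{for }\theta\in\{w_i:i\in N\},\ \theta>\tfrac14.\tag{6}$$

They are all valid for $X^0$. For (4) and (5), this follows directly from Proposition 7. For (6), a member of $X^0$ has at most three elements of weight at least $\theta$. If it has at most two, (6) holds. If it has three, none has weight above $3/4-\theta$, since the total would then exceed $3/4+\theta>1$.

**Proposition 9.** *Every $x\ge0$ that satisfies the GUB constraints and* (4)–(6) *has $cx\le\frac73z^*$. There is an instance with seven variables in which a point of $\operatorname{conv}(X^0)$ satisfies the GUB constraints and has $cx=\frac73z^*$.*

**Proof.** For the second claim, take Example 2 with $|Q_1|=3$ and $|Q_2|=|Q_3|=2$. Each GUB-set is a member of $X^0$. The average of the three is $(1/3,\dots,1/3)$, which satisfies the GUB constraints and has value $7/3$.

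For the first claim, call an admissible set $S$ a *bin* if $|S|\le1$ or $w(S)\le3/4$. Every bin belongs to $X$. A *packing* assigns masses $\mu_S\ge0$ to the bins, including the empty bin, with total mass $7/3$. It *represents* the vector $\sum_S\mu_S\chi_S$. It suffices to find a packing that represents $x$.

Number the elements so that $w_1\ge w_2\ge\cdots$. The zero vector is represented using only the empty bin. Assume inductively that $(x_1,\dots,x_{i-1},0,\dots,0)$ can be represented. Choose a packing that represents

$$x'=(x_1,\dots,x_{i-1},t,0,\dots,0)$$

with $t\le x_i$ as large as possible. The maximum exists by compactness. Suppose that $t<x_i$. As $0\le x'\le x$, the vector $x'$ satisfies (4)–(6).

Put $\theta:=w_i$, and let $Q$ be the GUB-set containing $i$. We consider only bins of positive mass. All their elements have weight at least $\theta$. Call such a bin *occupied* if it meets $Q$, and *free* otherwise. The occupied bins have total mass $y=x'(Q)<1$, and the free bins have total mass $7/3-y>4/3$.

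If $S$ is free, then $S\cup\{i\}$ is not a bin, since otherwise $t$ could be increased. Hence

$$S\ne\varnothing\quad\text{and}\quad w(S)>3/4-\theta\qquad\text{for every free bin }S.\tag{7}$$

*Case 1: $\theta>1/4$.* The left side of (6) is at least $2$ on an occupied bin. By (7), it is $3$ on a free singleton and at least $4$ on every other free bin. Its value at $x'$ is therefore at least

$$2y+3(7/3-y)=7-y>6,$$

a contradiction.

*Case 2: $\theta\le1/4$.* By (7), all free bins have weight above $1/2$. By (5), the free singletons have total mass at most $1$. Some free bin $S$ therefore has at least two elements. Then $w(S)\le3/4$, and $S$ contains an element $j$ with $\theta\le w_j\le3/8$.

We claim that every occupied bin has weight at least $4\theta/3$. An occupied bin of smaller weight would be a singleton $\{i'\}$ with $i'\in Q$ and $w_{i'}<1/3$. Both $\{i',j\}$ and $(S\setminus\{j\})\cup\{i\}$ would then be bins, because $S\cap Q=\varnothing$, $1/3+3/8<3/4$, and $w_i\le w_j$. Remove a small mass $\varepsilon$ from each of $\{i'\}$ and $S$, and add $\varepsilon$ to each of these two new bins. This increases $t$ and changes no other coordinate, which is impossible. The claim follows.

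By the claim and (7), and since $y<1$ and $4\theta/3\le3/4-\theta$,

$$wx'>\frac{4\theta}3\,y+\Big(\frac34-\theta\Big)\Big(\frac73-y\Big)\ge\frac{4\theta}3+\frac43\Big(\frac34-\theta\Big)=1 .$$

This contradicts (4).

Thus $t=x_i$, and the induction is complete. □

The worst-case gap of all inequalities that ignore the GUB-sets is therefore exactly $7/3$. For a linear constraint it is at most $2$, by the usual linear programming bound for multiple-choice knapsacks.

We record a consequence for later use. When scaled to right-hand side $1$, each of (4)–(6) has coefficients at most $2w_i$. Applying Proposition 9 to $x/(2W)$ gives, for $W\ge1$,

$$x\ge0,\quad x(Q_\ell)\le1\ \ \forall\ell,\quad wx\le W\qquad\Longrightarrow\qquad cx\le\tfrac{14}3\,Wz^*.\tag{8}$$

## 5. Extension Algorithms and Bounded Variances

### 5.1. Lower Bounds 1 and 2

The extension algorithm of Atamtürk et al. (2013) starts from an admissible cover $C$ of size $n$ and scans the other elements in some order. It adds $i^*\in Q_\ell$ to $C$ if a lower bound on

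$$\min\{f(S\cup\{i^*\}):\ S\subseteq C\setminus Q_\ell\text{ admissible},\ |S|\ge n-1\}$$

exceeds $b$. It returns $x(C)\le n-1$. The bound LB1 is the continuous relaxation of this problem. The bound LB2 minimizes the linear term and the square root term separately.

Let $E_1$ and $E_2$ be the continuous relaxation of $X$ with all inequalities added that the algorithm can return using LB1 and LB2, respectively. All starting covers and all orders are allowed. Atamtürk et al. show that neither bound dominates the other. Their worst cases are nevertheless far apart.

**Proposition 10.** *Over instances with $k\ge2$ GUB-sets, the worst-case gap of $E_1$ is $k$. That of $E_2$ lies between $H_k-1$ and $\frac{28}3H_k$.*

**Proof.** The GUB constraints alone give gap at most $k$. For the lower bound on $E_1$, take $M$ elements in each GUB-set, with $a_i=0$, $d_i=3$, $c_i=1$, $\omega=1$, and $b=2$. Then $z^*=1$, and every starting cover has $2\le n\le k$.

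Call a GUB-set *large* if it contains at least $3k$ elements of the current set $C$. Suppose that $n-1$ GUB-sets other than that of $i^*$ are large. Spreading one unit evenly over the elements of $C$ in each of them shows that

$$\mathrm{LB1}\le\sqrt{3+(n-1)/k}\le2,$$

so $i^*$ is rejected. Initially no GUB-set is large. Hence at most $n-1$ ever become large, and the output has

$$|C|\le(n-1)M+3k^2\le(n-1)(M+3k^2).$$

The point $x_i=1/(M+3k^2)$ thus satisfies all returned inequalities. It also satisfies the GUB constraints and $f(x)^2=3kM/(M+3k^2)^2\le4$. Its value tends to $k$ as $M\to\infty$.

The lower bound for $E_2$ follows from $P_1\subseteq E_2$ and Proposition 4. For the upper bound, let $x\in E_2$, $n\ge2$, and $A_n:=\{i:a_i>b/n\}$. We claim that $x(A_n)\le n-1$. If $A_n$ meets fewer than $n$ GUB-sets, this follows from the GUB constraints. Otherwise, start from an admissible $n$-subset of $A_n$ and scan $A_n$ first. The linear term of LB2 exceeds $b$ at each of these steps, so all of $A_n$ is accepted.

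It follows that

$$\frac{ax}b=\int_0^1x(\{i:a_i/b>t\})\,dt\le\int_0^1\min\{k,\lfloor1/t\rfloor\}\,dt=H_k .$$

The same argument, with the square root term and the sets $\{i:\omega^2d_i>b^2/n\}$, gives $\sum_i\omega^2d_ix_i/b^2\le H_k$. Hence $wx\le2H_k$, and (8) completes the proof. □

### 5.2. Bounded Variances

The means in Example 1 are zero. We finally determine the root gap when standard deviations are bounded in terms of the means.

**Proposition 11.** *Let $\tau\ge1$. Over instances with any number of GUB-sets and $\omega\sqrt{d_i}\le\tau a_i$ for all $i$, the worst-case gap of $P_q$ is at least $(2\ln\tau-5)/H_q$ and at most $2\ln\tau/H_q+12$.*

**Proof.** Let $z^*=1$ and $x\in P_q$. We divide the elements into three groups.

- Elements with $c_i\ge\tau^{-2}$ contribute at most $1+2\ln\tau/H_q$ to $cx$, by Proposition 1 with $h=\lfloor\tau^2\rfloor$.
- Elements with $c_i<\tau^{-2}\le a_i/b$ contribute at most $ax/b\le1$.
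- All other elements have $a_i/b<\tau^{-2}$, and so $w_i\le a_i/b+\tau^2a_i^2/b^2\le2a_i/b$. By (8) with $W=2$, they contribute at most $28/3$.

Adding these proves the upper bound.

The lower bound is below $1$ if $\tau<16$, so assume $k:=\lfloor\tau^2/16\rfloor\ge16$. Modify Example 1 by setting

$$a_{\ell j}=\frac1{\tau\sqrt j},\qquad d_{\ell j}=\frac1j-2a_{\ell j}\ge0,\qquad c_{\ell j}=w_{\ell j}=\frac1j-a_{\ell j}.$$

Then $\sqrt{d_{\ell j}}\le\tau a_{\ell j}$, and $z^*\le1$ by Proposition 7. Since $f(S)\le a(S)+(1+d(S))/2$, every set that is feasible in Example 1 remains feasible. The point $\hat x$ from Proposition 4 therefore satisfies all valid $q$-inequalities. Also

$$f(\hat x)\le\frac{2\sqrt k}{\tau}+\sqrt{\frac{H_k-1}k}\le1,$$

so $\hat x\in P_q$. Finally, $H_k\ge\ln(k+1)\ge2\ln\tau-\ln16$ gives

$$c\hat x\ge\frac{H_k-1-2\sqrt k/\tau}{H_q}\ge\frac{2\ln\tau-5}{H_q}.\qquad\square$$

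## 6. Conclusion

In the worst case, extended GUB cover inequalities are limited by the size of their coefficients. Exact separation and exact extension leave a gap of $\ln k+O(1)$, and the inexpensive bound LB2 already comes within a constant factor of this. For any fixed bound on the coefficients, polymatroid inequalities and $2^{o(k)}$ branchings within GUB-sets cannot make the gap constant. In contrast, (4)–(6) achieve $7/3$ at the root, which is optimal among inequalities that ignore the GUB-sets.

These are worst-case statements about one constraint. They do not predict the gaps on the test instances of Atamtürk et al. (2013), which have few GUB-sets and satisfy the assumption of Proposition 11 with $\tau=3$. Our lower bounds also give no information about unrestricted lifted covers, whose coefficients can be of order $k$.

Two questions remain. One is the exact worst-case gap of (4)–(6) combined with all $n$-cover inequalities. The other is whether the term $\ln(L+2)$ in Proposition 6 is necessary.
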